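\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\Flt}{\operatorname{Flt}}
\newcommand{\corn}{\operatorname{Cor}}
\newcommand{\avg}{\operatorname{avg}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\title{Approximation of corner polyhedra with few facets:\\ nearly tight bounds in the denominator and the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
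Consider a corner polyhedron with $n$ basic integer variables, and let $s$ be the denominator of the fractional vertex $f$ of its linear relaxation. Averkov, Basu and Paat showed that, for $n<i\le 2^{n-1}$, the intersection cuts from lattice-free polyhedra with at most $i$ facets approximate the corner polyhedron within a factor that must depend on $f$ and is at most $\Flt(n)4^{n-1}s$. Here $\Flt(n)$ is the flatness constant. We replace this product by the sum $s+2\Flt(n)<s+4n$. We show that the worst-case factor is exactly $s+1$ when $s\ge 4n$ and $n<i\le 2^{n-2}$. With $t=n/\log i$, the factor is $\Omega(s+t)$ throughout the range, and it is at most $s+O(t\log\log 4t)$ once $i\ge n^{12}$. Hence, for a fixed denominator, a factor independent of the dimension is attained precisely when $2^{\Omega(n)}$ facets are allowed. The upper bounds come from a theorem on enclosing a convex set that avoids $\frac1q\Z^n$ in a lattice-free polyhedron with few facets.
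\end{abstract}

\section{Introduction}

Let $f\in\R^n\setminus\Z^n$, and let $R$ be a real matrix with columns $r_1,\dots,r_k\in\R^n$. For rational data, the set
\[
\corn(R,f):=\conv\{v\in\R^k_{\ge0}: f+Rv\in\Z^n\}
\]
is called a \emph{corner polyhedron}. It is the standard model for deriving cutting planes from $n$ rows of a simplex tableau.

Valid inequalities for it are given by the intersection cuts of Balas~\cite{Balas}. An $n$-dimensional closed convex set $B\subseteq\R^n$ is \emph{lattice-free} if $\intr(B)\cap\Z^n=\emptyset$. When $f\in\intr(B)$, put
\[
\psi_{B-f}(r):=\inf\{\lambda>0: r\in\lambda(B-f)\},\qquad
C_B(R,f):=\Bigl\{v\in\R^k_{\ge0}:\sum_{j=1}^k v_j\psi_{B-f}(r_j)\ge1\Bigr\}.
\]
Otherwise put $C_B(R,f):=\R^k_{\ge0}$. The \emph{closure} $C_\cB(R,f)$ of a family $\cB$ is the intersection of the sets $C_B(R,f)$ over $B\in\cB$.

\begin{definition}[{$\cL_i^n$ and $\cL_*^n$; see \cite{ABP}}]
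We write $\cL_*^n$ for the family of lattice-free polyhedra in $\R^n$, and $\cL_i^n$ for the subfamily of those with at most $i$ facets. The set $C_{\cL_i^n}(R,f)$ is the $i$-hedral closure.
\end{definition}

For rational data one has $C_{\cL_*^n}(R,f)=\corn(R,f)$~\cite{Zambelli}. Polyhedra with $2^n$ facets suffice here~\cite{Doignon,Lovasz}, and one wants to know how much is lost by allowing fewer. For $n=2$ this was studied in~\cite{BBCM,ACGT}. Averkov, Basu and Paat~\cite{ABP} treated all dimensions and found two thresholds. The loss is bounded uniformly in $f$ exactly when $i>2^{n-1}$, and it is finite for a given rational $f$ exactly when $i>n$.

Between the thresholds, their bound is $\Flt(n)4^{n-1}s$, where $s$ is the denominator of $f$. The same factor appears in the later work of Basu and Sankaranarayanan~\cite[Lemma~2.9]{BS}. As far as we know, it has since improved only through better estimates of $\Flt(n)$. The linear estimate of Wang and Xue~\cite{WX} turns it into $2n4^{n-1}s$. This leaves two questions.

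\begin{question}\label{q:one}
For $n<i\le2^{n-1}$, how does the approximation factor of the $i$-hedral closure grow with $s$ and $n$?
\end{question}

\begin{question}\label{q:two}
For fixed $s$, how many facets are needed for a factor that does not depend on $n$?
\end{question}

We answer Question~\ref{q:one} up to a constant when $s$ is large, and up to a logarithmic or doubly logarithmic factor in general. For Question~\ref{q:two} we show that the answer is $2^{\Omega(n)}$.

\medskip
\noindent\textbf{Notation and terminology.}
Unless stated otherwise, $n\ge2$. We write $\N$ for the positive integers, $[m]:=\{1,\dots,m\}$, and $\log$ for the binary logarithm. The standard unit vectors are $e_j$, and $\one$ is their sum. The \emph{denominator} of $f\in\Q^n$ is the least $s\in\N$ with $sf\in\Z^n$. A \emph{unimodular transformation} is an affine bijection of $\R^n$ that maps $\Z^n$ onto itself. Half-spaces are closed. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

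\section{Summary of results}\label{sec:summary}

We study the functional denoted by $\rho_f(\cL_i^n,\cL_*^n)$ in~\cite{ABP}:
\[
\rho_f(i):=\inf\Bigl\{\alpha>0: C_{\cL_i^n}(R,f)\subseteq\tfrac1\alpha C_{\cL_*^n}(R,f)\ \text{for all }R\Bigr\}.
\]
We also consider the cost of replacing each cut by a \emph{single} cut from $\cL_i^n$. Let $\sigma_f(i)$ be the infimum of all $\alpha>0$ such that, for every $L\in\cL_*^n$ with $f\in\intr(L)$, some $B\in\cL_i^n$ contains $f+\frac1\alpha(L-f)$. This is the quantity in the one-for-all theorems of~\cite[\S4]{ABP}. The containment is equivalent to $\psi_{B-f}\le\alpha\psi_{L-f}$, and therefore
\[
\rho_f(i)\le\sigma_f(i).
\]

The two main theorems of~\cite[\S2]{ABP} give the following for $i\ge2$.
\begin{itemize}
\item $\sup_f\rho_f(i)$ is infinite for $i\le2^{n-1}$, and at most $4\Flt(n)$ for $i>2^{n-1}$.
\item If $f$ has denominator $s$, then $\rho_f(i)$ is infinite for $i\le n$, and at most $\Flt(n)4^{n-1}s$ for $i>n$.
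\end{itemize}
Our first result removes the exponential factor and separates the roles of $s$ and $n$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $f\in\Q^n\setminus\Z^n$ have denominator $s$, let $n<i\le2^n$, and put $t:=n/\log i$. Then:
\begin{enumerate}[(a)]
\item $\rho_f(i)\le\sigma_f(i)<s+2\Flt(n)$.
\item If $i\ge n^{12}$, then $\rho_f(i)\le\sigma_f(i)<s+Ct\log\log(4t)$.
\end{enumerate}
\end{theorem}

By~\cite{WX}, the bound in (a) is less than $s+4n$. The second result shows that a term in $s$ and a term in $t$ are both needed. It also gives a rate for the blow-up of $\sup_f\rho_f(i)$ below the threshold $2^{n-1}$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $2\le i\le2^{n-1}$ and $t:=n/\log i$.
\begin{enumerate}[(a)]
\item If $f\in\Q^n\setminus\Z^n$ has denominator $s$, then $\rho_f(i)\ge\max\{(s+1)/2,\ ct\}$.
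\item If in addition $i>n$, then $\sigma_f(i)\ge\max\{s+1,\ cn/\log(2i/n)\}$.
\item If $f\notin\Q^n$, then $\rho_f(i)=\infty$.
\end{enumerate}
\end{theorem}

For large denominators we obtain exact values.

\begin{theorem}\label{thm:exact}
In the setting of Theorem~\ref{thm:upper}, suppose that $s\ge2\Flt(n)$, or that $i\ge n^{12}$ and $s\ge Ct\log\log(4t)$. Then
\[
\rho_f(i)=s+1\quad\text{if } i\le2^{n-2},\qquad\qquad \sigma_f(i)=s+1\quad\text{if } i\le2^{n-1}.
\]
\end{theorem}

These theorems have the following consequences.
\begin{itemize}
\item For $n^{12}\le i\le2^{n-1}$, both functionals have order $s+t$, up to a factor $\log\log(4t)$ on the second term.
\item For fixed $s$ and $i=i(n)>n$, the factor $\rho_f(i)$ stays bounded as $n\to\infty$ if and only if $n/\log i$ does. In particular, $2^{\varepsilon n}$ facets suffice for every fixed $\varepsilon>0$.
\item For $n\ge3$ one has $\sigma_f(n+1)=\Theta(s+n)$, using~\cite{WX}. So Theorem~\ref{thm:upper}(a) has the best possible order for single cuts.
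\end{itemize}
Some gaps remain. We do not know whether the factor $\log\log(4t)$ is needed. For $n<i<n^{12}$ and small $s$, our bounds can differ by a factor of order $\log n$. For $2^{n-2}<i\le2^{n-1}$ and large $s$, we determine $\rho_f(i)$ only within a factor of two.

The upper bounds rest on a geometric statement in which $f$ does not appear.

\begin{definition}[$q$-free set]
Let $q\in\N$. A nonempty open convex set $U\subseteq\R^n$ is \emph{$q$-free} if $qU\cap\Z^n=\emptyset$.
\end{definition}

\begin{theorem}[Enclosure Theorem]\label{thm:enclosure}
Let $q\ge2$, and let $U\subseteq\R^n$ be $q$-free.
\begin{enumerate}[(a)]
\item If $q\ge2\Flt(n)$, then $U$ lies in a lattice-free polyhedron with at most $n+1$ facets.
\item $U$ lies in a lattice-free polyhedron with at most $C_1n^{10}(6\log q)^{16n/q}$ facets, where $C_1$ is an absolute constant.
\end{enumerate}
\end{theorem}

For $q=1$ the corresponding number of facets is the classical $2^n$. Refining the lattice by a factor of order $n$ is also known to help algorithmically, by work of Dadush, Eisenbrand and Rothvoss~\cite{DER}. Theorems~\ref{thm:enclosure} and~\ref{thm:upper} are proved in Section~\ref{sec:approx}, and Theorems~\ref{thm:lower} and~\ref{thm:exact} in Section~\ref{sec:inapprox}.

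\section{Basic material}

\subsection{Lattice-free and $q$-free sets}

The width of $U\subseteq\R^n$ along $u$ is $w(U,u):=\sup_{x\in U}u\cdot x-\inf_{x\in U}u\cdot x$. Its infimum over $u\in\Z^n\setminus\{0\}$ is the \emph{lattice width}. If $U$ has interior points and finite lattice width, the infimum is attained at a primitive vector. The \emph{flatness constant} $\Flt(n)$ is the supremum of the lattice widths of lattice-free sets in $\R^n$. It is nondecreasing in $n$, and it does not change if only bounded sets are admitted; see~\cite[\S3.1]{ABP}.

Our proofs use only the estimate $\Flt(n)=O(n^{3/2})$ from~\cite{BLPS}. The estimate $\Flt(n)<2n$ from the preprint~\cite[Theorem~1.1]{WX} serves only to replace $2\Flt(n)$ by $4n$ in the statements above.

Unimodular transformations preserve $q$-freeness and the families $\cL_i^n$. Applying one to $f$ therefore changes neither $\rho_f(i)$ nor $\sigma_f(i)$. A $q$-free set contains no integer point and has lattice width at most $\Flt(n)/q$. The next lemma is the only place where the denominator enters the upper bounds.

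\begin{lemma}\label{lem:reduction}
Let $f\in\Q^n\setminus\Z^n$ have denominator $s$, and let $q\in\N$ satisfy $q\equiv1\pmod s$. If every $q$-free set lies in a member of $\cL_i^n$, then $\sigma_f(i)\le q$.
\end{lemma}

\begin{proof}
Let $L\in\cL_*^n$ with $f\in\intr(L)$, and put $U:=f+\frac1q(\intr(L)-f)$. Then $qU=\intr(L)+(q-1)f$ and $(q-1)f\in\Z^n$, so $U$ is $q$-free. A polyhedron that contains $U$ also contains its closure $f+\frac1q(L-f)$.
\end{proof}

\begin{lemma}\label{lem:extension}
Let $U\subseteq\R^n$ be open and convex, with $U_0:=\{y\in\R^{n-1}:(y,0)\in U\}$ nonempty. Let $h$ be a nonconstant affine function on $\R^{n-1}$ with $h\ge\beta$ on $U_0$. Then there is an affine function $\tilde h$ on $\R^n$ with $\tilde h(\cdot,0)=h$ and $\tilde h\ge\beta$ on $U$.
\end{lemma}

\begin{proof}
Since $U_0$ is open, $D:=\{(y,0):h(y)\le\beta\}$ is disjoint from $U$. Choose an affine function $g$ with $g>0$ on $U$ and $g\le0$ on $D$. Then $g(\cdot,0)$ is nonconstant, and it is nonpositive wherever $h\le\beta$. Hence $g(\cdot,0)=\kappa(h-\beta)-\varepsilon$ with $\kappa>0$ and $\varepsilon\ge0$. Take $\tilde h:=\beta+(g+\varepsilon)/\kappa$.
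\end{proof}

\subsection{Fractional covers}

Let $U$ be $q$-free, and let $A\subseteq\Z^n$ be finite and nonempty. A \emph{fractional cover} for $(U,A)$ assigns weights $\lambda_H\ge0$ to finitely many half-spaces $H$ disjoint from $U$, so that $\sum_{H\ni z}\lambda_H\ge1$ for every $z\in A$. Only the sets $H\cap A$ matter, so minimizing the total weight is a finite, feasible linear program. With $n$ fixed, let $\tau(q)$ be the supremum of its value over all such pairs $(U,A)$. Linear programming duality gives
\begin{equation}\label{eq:dual}
\tau(q)=\sup_{U,\nu}\frac1{p(U,\nu)},\qquad p(U,\nu):=\max\{\nu(H): H\text{ a half-space},\ H\cap U=\emptyset\},
\end{equation}
where $U$ is $q$-free and $\nu$ is a finitely supported probability measure on $\Z^n$.

We round fractional covers in the manner usual for geometric set cover~\cite{BG}. The $\varepsilon$-net theorem~\cite[Chapter~10]{Matousek} says that, for a finitely supported probability measure on $\R^n$ and $0<\varepsilon\le1$, some $O(\frac n\varepsilon\log\frac2\varepsilon)$ points of the support meet every half-space of measure at least $\varepsilon$.

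\begin{lemma}\label{lem:rounding}
If $\tau(q)\le T<\infty$, then every $q$-free set lies in a lattice-free polyhedron with $O(nT\log(2T))$ facets.
\end{lemma}

\begin{proof}
Let $U$ be $q$-free and fix $x_0\in U$. The set $P:=\{a: a\cdot(x-x_0)\le1\text{ for all }x\in U\}$ is compact. Every half-space disjoint from $U$ has the form $\{x:a\cdot(x-x_0)\ge1\}$ with $a\in P$.

Let $A\subseteq\Z^n$ be finite and nonempty. After normalization, an optimal fractional cover is a probability measure on $P$. For each $z\in A$, it gives mass at least $1/T$ to the half-space $\{a:a\cdot(z-x_0)\ge1\}$. So there is $N=O(nT\log(2T))$, independent of $A$, and there are $a_1,\dots,a_N\in P$ with
\begin{equation}\label{eq:cover}
\max_{l\in[N]}a_l\cdot(z-x_0)\ge1
\end{equation}
for all $z\in A$. For each $z$, condition~\eqref{eq:cover} defines a closed subset of the compact space $P^N$. Hence one choice of $a_1,\dots,a_N$ works for all $z\in\Z^n$. The polyhedron $\{x:a_l\cdot(x-x_0)\le1\text{ for }l\in[N]\}$ is as required.
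\end{proof}

\section{Approximability results}\label{sec:approx}

\subsection{Polyhedra with $n+1$ facets}

As in~\cite[\S5]{ABP}, we slice along a flat direction, enclose the slice by induction, and spend one more facet to return to $\R^n$. There, each step shrinks the set by a factor of four. We avoid all shrinking by keeping track of the slack between the set and its enclosure. The new facet restores the slack that is used up in tilting the old ones.

\begin{lemma}\label{lem:simplex}
Let $n\ge1$ and $q\ge2\Flt(n)$, and let $U\subseteq\R^n$ be $q$-free. Then there are $m\le n+1$ nonconstant affine functions $h_1,\dots,h_m$ and numbers $\beta_1,\dots,\beta_m\ge0$ such that
\begin{enumerate}[(a)]
\item $h_1+\dots+h_m=1$ identically,
\item $h_j\ge\beta_j$ on $U$ for all $j$, and $\beta_1+\dots+\beta_m\ge\frac12$,
\item $\min_jh_j(z)\le0$ for every $z\in\Z^n$.
\end{enumerate}
\end{lemma}

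\begin{proof}
We use induction on $n$. After a unimodular transformation, the values of $x_n$ on $U$ form an open interval $I$ of length at most $\frac12$.

Suppose that $I$ contains no integer, as is always the case for $n=1$. We may assume $I\subseteq(0,1)$. Take $h_1=x_n$, $h_2=1-x_n$, $\beta_1=\inf I$ and $\beta_2=1-\sup I$.

Otherwise we may assume $I=(-a,b)$ with $a,b>0$ and $a+b\le\frac12$. The slice of $U$ at $x_n=0$ is $q$-free in $\R^{n-1}$. Apply the induction hypothesis to it, and extend the resulting functions by Lemma~\ref{lem:extension}. We obtain $m\le n$ functions $h_j$ that are nonconstant on $\{x_n=0\}$, satisfy (b) on $U$, and satisfy (c) for $z_n=0$. Their sum is $1-\lambda x_n$ for some $\lambda\in\R$. Reflecting $x_n$, which interchanges $a$ and $b$, we may assume $\lambda\ge0$.

Put $M:=\max\{1,\lambda\}$ and $\beta:=\sum_j\beta_j$, and define
\[
g_j:=h_j-(M-\lambda)\frac{\beta_j}{\beta}\,x_n\quad(j\in[m]),\qquad g_{m+1}:=M(1+x_n).
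\]
These functions are nonconstant. The first $m$ of them sum to $1-Mx_n$, and all of them sum to $1+M$.

Let $z\in\Z^n$. If $z_n\le-1$, then $g_{m+1}(z)\le0$. If $z_n=0$, then $g_j(z)=h_j(z)\le0$ for some $j\in[m]$. If $z_n\ge1$, then $\sum_{j\le m}g_j(z)=1-Mz_n\le0$, so one of the summands is nonpositive.

Since $0\le M-\lambda\le1$ and $b\le\frac12\le\beta$, we have on $U$
\[
g_j\ge\beta_j(1-b/\beta)\ge0\quad(j\in[m]),\qquad g_{m+1}\ge M(1-a)\ge M\bigl(\tfrac12+b\bigr).
\]
The lower bounds add up to $\beta-b+M(\frac12+b)\ge\frac12(1+M)$. Thus the functions $g_j/(1+M)$ satisfy (a), (b) and (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:enclosure}(a)]
With the functions from Lemma~\ref{lem:simplex}, the polyhedron $\{x:h_j(x)\ge0\text{ for }j\in[m]\}$ contains $U$ and is lattice-free.
\end{proof}

The half-spaces $\{h_j\le0\}$ cover $\Z^n$ and miss the open set $U$. Hence
\begin{equation}\label{eq:base}
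\tau(q)\le n+1\qquad\text{for }q\ge2\Flt(n).
\end{equation}

\subsection{Polyhedra with more facets}

The main step bounds $\tau(q)$ by the value of $\tau$ at a much larger argument. We add independent samples from a measure $\nu$ as in~\eqref{eq:dual}. If their average lies in a half-space, then so does one of the samples. When such half-spaces have small measure, deleting that sample makes the sum much more concentrated modulo a sublattice. The quotient group is finite, so this cannot happen often. We measure concentration by a Fourier norm and use H\"older's inequality, a device familiar from Littlewood--Offord theory; see, for example,~\cite{Halasz}.

\begin{lemma}\label{lem:recursion}
For all $q,r\in\N$ one has $\tau(q)\le(qr)^2\,(2r)^{4n/q}\,\tau(2^r)$.
\end{lemma}

\begin{proof}
Put $k:=2^r$, and assume $\tau(k)<\infty$. Let $U$ be $q$-free and let $\nu$ be a finitely supported probability measure on $\Z^n$. Write $p:=p(U,\nu)$ and $\kappa:=(qr)^2\tau(k)p$. By~\eqref{eq:dual}, we must show $\kappa\ge(2r)^{-4n/q}$.

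\emph{Step 1: gaps.} Call $j\in[q]$ a \emph{gap} if $U$ is $j$-free. The number $q$ is a gap. For $j\in[q-1]$ we have $jU+(q-j)U=qU$, so $j$ or $q-j$ is a gap. Hence the number $g$ of gaps is at least $q/2$. This is the usual count of gaps in a numerical semigroup.

\emph{Step 2: a measure of concentration.} Let $G:=\Z^n/rk\Z^n$. For a finitely supported real measure $\mu$ on $\Z^n$ and a character $\chi$ of $G$, put $\hat\mu(\chi):=\sum_x\mu(x)\chi(x)$, and define
\[
\|\mu\|:=\Bigl(\frac1{|G|}\sum_\chi|\hat\mu(\chi)|^{2r}\Bigr)^{1/(2r)}.
\]
This seminorm is invariant under integer translations. We regard elements $W\in G$ as cosets in $\Z^n$. Parseval's identity and H\"older's inequality give
\begin{equation}\label{eq:holder}
\sum_{W\in G}(\mu_1*\dots*\mu_r)(W)^2=\frac1{|G|}\sum_\chi\prod_{a=1}^r|\hat\mu_a(\chi)|^2\le\prod_{a=1}^r\|\mu_a\|^2,
\end{equation}
with equality if $\mu_1=\dots=\mu_r$.

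For $0\le j\le q$ and $z\in\Z^n$, let $\mu_{j,z}$ be the restriction of the convolution power $\nu^{*j}$ to $z+r\Z^n$, without normalization. Put $m_j:=\max_z\|\mu_{j,z}\|$. Writing $\delta_x$ for the unit mass at $x$, we have
\[
\mu_{j,z}=\sum_x\nu(x)\,\delta_x*\mu_{j-1,z-x}.
\]
The triangle inequality yields $1=m_0\ge m_1\ge\dots\ge m_q$. Some $\mu_{q,z}$ has total mass at least $r^{-n}$. Keeping only the trivial character and using $rk\le4^r$, we get
\begin{equation}\label{eq:floor}
m_q\ge r^{-n}(rk)^{-n/(2r)}\ge(2r)^{-n}.
\end{equation}

\emph{Step 3: every gap $j$ satisfies $m_j^2\le\kappa\,m_{j-1}^2$.} Choose $z$ such that $\mu:=\mu_{j,z}$ has $\|\mu\|=m_j$, and put
\[
\gamma:=\mu^{*r},\qquad\gamma_x:=(\delta_x*\mu_{j-1,z-x})*\mu^{*(r-1)}.
\]
The measure $\gamma$ is supported on $r\Z^n$. So a coset $W\in G$ with $\gamma(W)>0$ has the form $W=rw+rk\Z^n$ with $w\in\Z^n$. Fix such a coset.

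The affine bijection $x\mapsto(jx-w)/k$ maps $\frac1{rj}W$ onto $\Z^n$. It maps $U$ onto a $k$-free set, because $j$ is a gap. Pulling back a fractional cover, we obtain weights $\lambda_H$ on half-spaces disjoint from $U$, of total at most $\tau(k)$, such that
\[
\sum_{H\ni y/(rj)}\lambda_H\ge1\qquad\text{for all }y\in W\text{ with }\gamma(y)>0.
\]
Define $\omega(x):=\min\{1,\sum_{H\ni x}\lambda_H\}$. Then
\begin{equation}\label{eq:omega}
\sum_x\nu(x)\,\omega(x)^2\le\sum_H\lambda_H\,\nu(H)\le\tau(k)p.
\end{equation}

Let $X_{ab}$, for $a\in[r]$ and $b\in[j]$, be independent samples from $\nu$. Let $E$ be the event that $\sum_bX_{ab}\in z+r\Z^n$ for every $a$ and that $\sum_{a,b}X_{ab}\in W$. Its probability is $\gamma(W)$. For each $(a,b)$, its conditional probability given $X_{ab}=x$ is $\gamma_x(W)$. A half-space that contains the average of the samples contains at least one of them. Therefore $\sum_{a,b}\omega(X_{ab})\ge1$ on $E$. Taking expectations gives
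\[
\gamma(W)\le rj\sum_x\nu(x)\,\omega(x)\,\gamma_x(W).
\]
By the Cauchy--Schwarz inequality and~\eqref{eq:omega},
\[
\gamma(W)^2\le\kappa\sum_x\nu(x)\,\gamma_x(W)^2.
\]
This also holds when $\gamma(W)=0$. We sum over $W\in G$ and apply~\eqref{eq:holder} to both sides, with equality on the left. The result is $m_j^{2r}\le\kappa\,m_{j-1}^2m_j^{2r-2}$. Since $m_j>0$, the claim of Step~3 follows.

Combining Step~3 with the monotonicity of $(m_j)$ and with~\eqref{eq:floor}, we obtain $(2r)^{-2n}\le m_q^2\le\kappa^g$. Hence $\kappa\ge(2r)^{-2n/g}\ge(2r)^{-4n/q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:enclosure}(b)]
Put $F:=2\Flt(n)$. By part (a) we may assume $q<F$. Define
\[
q_0:=q,\qquad r_l:=\lceil2\log q_l\rceil,\qquad q_{l+1}:=2^{r_l}.
\]
Then $q_{l+1}\ge q_l^2$, $q_l\ge2^lq$, $r_l=2^lr_0$ and $r_l\le3\log q_l$. Let $K$ be the first index with $q_K\ge F$. From $2^{2^{K-1}}\le q_{K-1}<F$ we get $K\le1+\log\log F$. Moreover, $\prod_{l<K}q_l\le q_{K-1}^2\le F^2$. Since $F=O(n^{3/2})$,
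\[
\prod_{l<K}(q_lr_l)^2\le F^4(3\log F)^{2K}=O(n^7).
\]
We also have
\[
\sum_{l<K}\frac{\log(2r_l)}{q_l}\le\frac{\log(2r_0)}q\sum_{l\ge0}\frac{l+1}{2^l}\le\frac{4\log(6\log q)}q.
\]
Applying Lemma~\ref{lem:recursion} $K$ times and then~\eqref{eq:base}, we obtain $\tau(q)\le O(n^8)(6\log q)^{16n/q}$. The logarithm of this bound is $O(n)$. Lemma~\ref{lem:rounding} completes the proof.
\end{proof}

\subsection{On the approximability of $i$-hedral closures}

\begin{proposition}\label{prop:upper}
There is an absolute constant $C$ with the following property. Let $f,s,i,t$ be as in Theorem~\ref{thm:upper}, and let $q\equiv1\pmod s$. Suppose that $q\ge2\Flt(n)$, or that $i\ge n^{12}$ and $q\ge Ct\log\log(4t)$. Then $\sigma_f(i)\le q$.
\end{proposition}

\begin{proof}
The first case follows from Lemma~\ref{lem:reduction} and Theorem~\ref{thm:enclosure}(a). In the second case $q\ge C$, because $t\ge1$. For large $C$, all dimensions $n<C_1$ then fall under the first case. So we may assume $n\ge C_1$, which gives $C_1n^{10}\le i^{11/12}$.

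The function $x\mapsto\log(6\log x)/x$ decreases for $x\ge2$. At $x=Ct\log\log(4t)$ we have $\log x\le(2+\log C)\log(4t)$. For large $C$, it follows that
\[
\frac{\log(6\log q)}q\le\frac{1+\log(12+6\log C)}{Ct}\le\frac1{192\,t}.
\]
Thus $(6\log q)^{16n/q}\le2^{n/(12t)}=i^{1/12}$. The polyhedron in Theorem~\ref{thm:enclosure}(b) therefore has at most $i$ facets, and Lemma~\ref{lem:reduction} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every interval $[Q,Q+s)$ contains an integer congruent to $1$ modulo $s$. Apply Proposition~\ref{prop:upper} to this integer, for $Q=2\Flt(n)$ and for $Q=Ct\log\log(4t)$.
\end{proof}

\section{On the inapproximability of $i$-hedral closures}\label{sec:inapprox}

Throughout this section $d:=n-1$. As in~\cite[\S6]{ABP}, the sets that are hard to approximate are built from pyramids with $f$ near the apex. We bound $\rho_f(i)$ directly, since passing through the one-for-all theorem would lose a factor of at least $n$. We first move $f$ to a convenient position.

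\begin{lemma}\label{lem:position}
If $f\in\Q^n\setminus\Z^n$ has denominator $s$, a unimodular transformation maps $f$ to $\frac1se_n$. If $f\notin\Q^n$, unimodular transformations make the last coordinate of $f$ positive and arbitrarily small.
\end{lemma}

\begin{proof}
A rational $f$ is a multiple of a primitive integer vector, so we may assume $f=\frac ase_1$ with $\gcd(a,s)=1$. Choose $b\in\Z$ with $ab\equiv1\pmod s$. The shear $x_n\mapsto x_n+bx_1$ and an integer translation give $\frac ase_1+\frac1se_n$. Now apply $x_1\mapsto x_1-ax_n$.

If $f\notin\Q^n$, we may assume that $f_1$ is irrational. The numbers $f_n+bf_1$ with $b\in\Z$ are dense modulo~$1$, so the first shear and a translation suffice.
\end{proof}

Let $\Phi_i$ be the set of functions $\varphi=\max\{g_1,\dots,g_i\}$, with each $g_l$ affine on $\R^d$, such that $\varphi\ge0$ on $\R^d$ and $\varphi\ge1$ on $\Z^d$. For a finite list $Y$ of points, $\avg_Y\varphi$ denotes the average of $\varphi$ over $Y$.

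\begin{lemma}\label{lem:pyramid}
Let $Y$ be a nonempty finite list in $\R^d$, and let $\alpha>0$. Assume one of the following:
\begin{enumerate}[(a)]
\item $0<f_n<1$, $\alpha<1+1/f_n$ and $\conv(Y)\cap\Z^d=\emptyset$;
\item $f=\frac1se_n$ with an integer $s\ge2$, and $j\conv(Y)\cap\Z^d=\emptyset$ for all $j\in\N$ with $j\le\alpha$.
\end{enumerate}
Then
\[
\rho_f(i)\ge\alpha\inf_{\varphi\in\Phi_i}\avg_Y\varphi
\qquad\text{and}\qquad
\sigma_f(i)\ge\alpha\inf_{\varphi\in\Phi_i}\max_Y\varphi.
\]
\end{lemma}

\begin{proof}
Put $r(y):=(y,0)-f$, and consider the polytope
\[
P:=\{f+\lambda r(y):y\in\conv(Y),\ 0\le\lambda\le\alpha\}.
\]
The last coordinate of $f+\lambda r(y)$ is $(1-\lambda)f_n$. In case (a), this is an integer only for $\lambda=1$, and the point is then $(y,0)$. In case (b), it is an integer only if $\lambda\in\N$, and the first $d$ coordinates are $\lambda y$. In both cases $P\cap\Z^n=\emptyset$. So for small $\varepsilon>0$ the polytope $L:=P+[-\varepsilon,\varepsilon]^n$ is lattice-free. It has $f$ in its interior, and $\psi_{L-f}(r(y))\le1/\alpha$ for $y\in Y$.

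Let $B\in\cL_i^n$ with $f\in\intr(B)$, and write $B=\{x:a_l\cdot(x-f)\le1\text{ for }l\in[i]\}$. We have $\max_la_l\cdot r\ge0$ for every $r$. Otherwise $B$ would contain a translate of a full-dimensional cone, and hence interior integer points. Thus $\psi_{B-f}(r)=\max_la_l\cdot r$, and the function $y\mapsto\psi_{B-f}(r(y))$ belongs to $\Phi_i$. Comparing it with $\psi_{L-f}(r(y))$ for $y\in Y$ gives the bound on $\sigma_f(i)$.

Let $\beta:=\inf_{\varphi}\avg_Y\varphi$, which we may assume to be positive. Let $R$ have the columns $r(y)$ for $y\in Y$. The vector $v:=\one/(\beta|Y|)$ lies in $C_{\cL_i^n}(R,f)$. If $\alpha'v\in C_L(R,f)$, then $\alpha'/(\alpha\beta)\ge1$. Hence $\rho_f(i)\ge\alpha\beta$.
\end{proof}

The three lists below can be chosen rational. For rational $f$, the lower bounds are therefore witnessed by rational data. The first list gives the dependence on the denominator.

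\begin{proposition}\label{prop:denominator}
Let $0<f_n<1$ and $2\le i\le2^{n-1}$. Then $\sigma_f(i)\ge1+1/f_n$ and $\rho_f(i)\ge\frac12(1+1/f_n)$. If $i\le2^{n-2}$, then $\rho_f(i)\ge1+1/f_n$.
\end{proposition}

\begin{proof}
Put $o:=\frac12\one\in\R^d$ and $\kappa:=1-\frac1{2d}$, and let $\kappa\le\theta<1$. Let $Y$ consist of the $2d$ points $o\pm\frac{\theta d}2e_j$. Then $\conv(Y)=\{y:\|y-o\|_1\le\theta d/2\}$ contains no integer point. Put $\theta':=\theta-4d^2(1-\theta)$. We show that every $\varphi=\max_lg_l\in\Phi_i$ satisfies
\begin{equation}\label{eq:three}
\max_Y\varphi\ge\theta',\qquad\avg_Y\varphi\ge\theta'/2,\qquad\text{and}\quad\avg_Y\varphi\ge\theta'\ \text{ if }i\le2^{d-1}.
\end{equation}
The proposition then follows from Lemma~\ref{lem:pyramid}(a), by letting $\theta\to1$ and $\alpha\to1+1/f_n$.

We may assume $\avg_Y\varphi\le1$, so that $\varphi\le2d$ on $\conv(Y)$. Call $g_l$ \emph{steep} if $g_l(o)<-4d^2$. Since $\varphi(o)\ge0$, at most $i-1$ of the functions are steep.

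A steep function $g$ takes a value at least $1$ at no more than one point of $\{0,1\}^d$. Indeed, the midpoint $x$ of two such points would satisfy $g(x)\ge1$ and $\|x-o\|_1\le(d-1)/2\le\kappa^2d/2$. Then $x=\kappa x'+(1-\kappa)o$ for some $x'\in\conv(Y)$. This gives $g(x)<2d-4d^2/(2d)=0$, a contradiction.

Call $z\in\{0,1\}^d$ \emph{good} if $g_l(z)\ge1$ for some $g_l$ that is not steep. All but at most $i-1$ points of $\{0,1\}^d$ are good. Associate with $z$ the $d$ points $o+\theta d(z_j-\frac12)e_j$ of $Y$. Their average is $\theta z+(1-\theta)o$. If $z$ is good, then $g_l\ge\theta'$ at this average, so the values of $\varphi$ at these $d$ points sum to at least $d\theta'$.

Since $i\le2^d$, a good point exists. This proves the first two inequalities in~\eqref{eq:three}. If $i\le2^{d-1}$, then both members of one of the $2^{d-1}$ pairs $\{z,\one-z\}$ are good. Their associated points partition $Y$, which proves the third.
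\end{proof}

The second list gives the dependence on the dimension.

\begin{proposition}\label{prop:dimension}
Let $f\in\Q^n\setminus\Z^n$ and $i\ge2$, and put $m:=\lceil128\ln(4i)\rceil$. Then $\rho_f(i)\ge d/(125m)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:position} we may assume $f=\frac1se_n$. Put $o:=\frac md\one$ and $\alpha:=\frac{2d}{5m}$. Let $Y$ consist of the $2d$ points
\[
y_k^\pm:=o\pm\tfrac14(me_k-o),\qquad k\in[d].
\]
Let $j\in\N$ with $j\le\alpha$. A point $x\in j\conv(Y)$ has coordinate sum $jm$. It can be written as $x=\lambda\one+u$ with $\lambda\le\frac{5jm}{4d}\le\frac12$ and $\|u\|_1\le jm/4$. If $x$ were integral, we would have $x_k\le2|u_k|$ for all $k$, and hence $jm\le jm/2$. So Lemma~\ref{lem:pyramid}(b) applies. It remains to show that $\avg_Y\varphi\ge\frac1{50}$ for every $\varphi=\max_lg_l\in\Phi_i$.

Suppose not. Then the nonnegative numbers $\beta_k:=\varphi(y_k^+)+\varphi(y_k^-)$ have average at most $\frac1{25}$. Choose $J_1,\dots,J_m\in[d]$ independently and uniformly, and put $X:=e_{J_1}+\dots+e_{J_m}\in\Z^d$. By Markov's inequality, the event
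\[
E:\quad\frac1m\sum_{a=1}^m\beta_{J_a}\le\frac2{25}
\]
has probability at least $\frac12$.

Fix $g=g_l$, and put $T:=1-g(o)$. Since $g(o)=\avg_Yg\le\frac1{50}$, we have $T\ge\frac{24}{25}$. The numbers $\xi_k:=g(me_k)-g(o)$ have average zero. From $g(o)\pm\xi_k/4=g(y_k^\pm)\le\beta_k$ we get $|\xi_k|\le4T+4\beta_k$. Let $\xi'_k$ be the point of $[-4T,4T]$ nearest to $\xi_k$. Then $|\xi_k-\xi'_k|\le4\beta_k$, so the average $\bar\xi$ of the $\xi'_k$ is at most $\frac4{25}$.

We have $g(X)=g(o)+\frac1m\sum_a\xi_{J_a}$. If $E$ occurs and $g(X)\ge1$, it follows that
\[
\frac1m\sum_{a=1}^m\xi'_{J_a}-\bar\xi\ \ge\ T-\frac8{25}-\frac4{25}\ \ge\ \frac T2.
\]
By Hoeffding's inequality~\cite{Hoeffding} for independent variables in an interval of length $8T$, this has probability at most
\[
\exp\bigl(-2m(T/2)^2/(8T)^2\bigr)=e^{-m/128}\le\frac1{4i}.
\]
A union bound over $l\in[i]$ shows that $\varphi(X)<1$ with probability at least $\frac14$. This contradicts $\varphi\ge1$ on $\Z^d$.
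\end{proof}

For single cuts we can do better when $i$ is close to $n$. Following~\cite[\S6]{ABP}, we force many facets by meeting every segment between certain integer points. To obtain more than $n+1$ such points, we take them from a bipartite expander and use the unique-neighbor property known from coding theory~\cite{SS}.

\begin{proposition}\label{prop:single}
Let $f\in\Q^n\setminus\Z^n$ and $i>n$, and put $m:=\lceil20\log(2i/n)\rceil$. If $d\ge32m$, then $\sigma_f(i)\ge n/(256m)$.
\end{proposition}

\begin{proof}
Again assume $f=\frac1se_n$. Put $N:=i+1$, $b:=\lfloor d/m\rfloor\ge n/(4m)$ and $r_0:=\lfloor b/16\rfloor\ge b/32$. We first find $z_1,\dots,z_N\in\{0,1\}^d$, each with $m$ ones, such that
\begin{equation}\label{eq:expansion}
\text{for each }r\in[r_0],\text{ the supports of any $r$ of them cover more than $rm/2$ coordinates.}
\end{equation}
Fix $m$ disjoint blocks of $b$ coordinates. For each vector and each block, place a single one uniformly and independently. Expose the $rm$ ones of $r$ given vectors in turn. Each repeats an earlier position with conditional probability at most $r/b$. So the probability of at least $rm/2$ repetitions is at most $2^{rm}(r/b)^{rm/2}$. Using $\binom Nr\le(eN/r)^r$ and $4r/b\le\frac14$, we see that~\eqref{eq:expansion} fails with probability at most
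\[
\sum_{r=1}^{r_0}\Bigl(\frac{4eN}b\Bigl(\frac{4r}b\Bigr)^{m/2-1}\Bigr)^r
\le\sum_{r=1}^{r_0}\Bigl(\frac{16eN}{b\,2^m}\Bigr)^r
\le\sum_{r=1}^{r_0}\Bigl(\frac{128e\,i\,m}{n\,2^m}\Bigr)^r<1.
\]
The last step uses $2^m/m\ge2^{m/2}\ge(2i/n)^{10}\ge1024\,i/n$. Hence the vectors exist.

Put $\alpha:=r_0/2$, and let $Y$ consist of the points $(1-\frac1{r_0})z_k+\frac1{r_0}z_l$ with $k<l$. Suppose that $x\in j\conv(Y)$ is integral for some $j\in\N$ with $j\le\alpha$. Expanding the points of $Y$ gives $x=\sum_l\lambda_lz_l$ with $\lambda_l\ge0$ and $\sum_l\lambda_l=j$. The last nonzero coefficient is at most $j/r_0\le\frac12$, so $T:=\{l:\lambda_l\notin\Z\}$ is nonempty.

The coordinates of $x$ are nonnegative integers with sum $jm\le r_0m/2$. By~\eqref{eq:expansion}, fewer than $r_0$ of the $\lambda_l$ are positive. Thus~\eqref{eq:expansion} applies to the vectors indexed by $T$, and some coordinate lies in the support of exactly one of them. That coordinate of $x$ is not an integer, a contradiction. So Lemma~\ref{lem:pyramid}(b) applies.

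Let $\varphi\in\Phi_i$. Since $N>i$, one of its affine pieces is at least $1$ at both $z_k$ and $z_l$ for some $k<l$. Hence $\max_Y\varphi\ge1$. We conclude that $\sigma_f(i)\ge\alpha\ge n/(256m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:position} and Proposition~\ref{prop:denominator} give (c), as well as the bounds $(s+1)/2$ in (a) and $s+1$ in (b). Proposition~\ref{prop:dimension} gives the other bound in (a). Proposition~\ref{prop:single} gives the other bound in (b) when $d\ge32m$. When $d<32m$, the quotient $n/\log(2i/n)$ is bounded by an absolute constant, and the bound follows from $\sigma_f(i)\ge s+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Proposition~\ref{prop:upper} with $q=s+1$ gives $\rho_f(i)\le\sigma_f(i)\le s+1$. The reverse inequalities follow from Lemma~\ref{lem:position} and Proposition~\ref{prop:denominator} with $f_n=1/s$.
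\end{proof}

\begin{thebibliography}{99}

\bibitem{ABP} G.~Averkov, A.~Basu, and J.~Paat, \emph{Approximation of corner polyhedra with families of intersection cuts}, SIAM J. Optim., 28 (2018); arXiv:1705.02015.

\bibitem{ACGT} Y.~Awate, G.~Cornu\'ejols, B.~Guenin, and L.~Tun\c{c}el, \emph{On the relative strength of families of intersection cuts arising from pairs of tableau constraints in mixed integer programs}, Math. Program., 150 (2015).

\bibitem{Balas} E.~Balas, \emph{Intersection cuts: a new type of cutting planes for integer programming}, Oper. Res., 19 (1971).

\bibitem{BLPS} W.~Banaszczyk, A.~E. Litvak, A.~Pajor, and S.~J. Szarek, \emph{The flatness theorem for nonsymmetric convex bodies via the local theory of Banach spaces}, Math. Oper. Res., 24 (1999).

\bibitem{BBCM} A.~Basu, P.~Bonami, G.~Cornu\'ejols, and F.~Margot, \emph{On the relative strength of split, triangle and quadrilateral cuts}, Math. Program., 126 (2011).

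\bibitem{BS} A.~Basu and S.~Sankaranarayanan, \emph{Can cut generating functions be good and efficient?}, SIAM J. Optim., 29 (2019); arXiv:1803.00667.

\bibitem{BG} H.~Br\"onnimann and M.~T. Goodrich, \emph{Almost optimal set covers in finite VC-dimension}, Discrete Comput. Geom., 14 (1995).

\bibitem{DER} D.~Dadush, F.~Eisenbrand, and T.~Rothvoss, \emph{From approximate to exact integer programming}, in Proceedings of IPCO 2023.

\bibitem{Doignon} J.-P. Doignon, \emph{Convexity in cristallographical lattices}, J. Geom., 3 (1973).

\bibitem{Halasz} G.~Hal\'asz, \emph{Estimates for the concentration function of combinatorial number theory and probability}, Period. Math. Hungar., 8 (1977).

\bibitem{Hoeffding} W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc., 58 (1963).

\bibitem{Lovasz} L.~Lov\'asz, \emph{Geometry of numbers and integer programming}, in Mathematical Programming: Recent Developments and Applications, Kluwer, 1989.

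\bibitem{Matousek} J.~Matou\v{s}ek, \emph{Lectures on Discrete Geometry}, Springer, 2002.

\bibitem{SS} M.~Sipser and D.~A. Spielman, \emph{Expander codes}, IEEE Trans. Inform. Theory, 42 (1996).

\bibitem{WX} J.~Wang and F.~Xue, \emph{The flatness and subspace flatness conjectures}, preprint, arXiv:2612.28987, 2026.

\bibitem{Zambelli} G.~Zambelli, \emph{On degenerate multi-row Gomory cuts}, Oper. Res. Lett., 37 (2009).

\end{thebibliography}
\end{document}
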